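\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{Cancelling the Client Drift: A Short Convergence Proof for Compressed Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Learning (FL), local steps and compression save communication but complicate the convergence analysis. The usual proofs, including the one Zhou et al.\ give for their compressor 3SFC, estimate how far the clients drift during a round in terms of the gradients at its start. We show that this estimate is unnecessary for the 3SFC theorems. We split each local direction into a zero-mean client offset and a remainder. The remainder cancels against a negative square in the progress inequality, so it never has to be bounded. The strongly convex and non-convex theorems then follow from one elementary lemma and one short computation each. We recover all four announced rates, without logarithms and without the factor that is exponential in the number $K$ of local steps. Two terms in each original bound also claim a gain in $K$. We show by examples that this gain is false, and we prove those terms in corrected form.
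\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Gradient Compression, Client Drift, Convergence Analysis.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning~\cite{mcmahan} trains a shared model on data that stay with the clients. To limit traffic, a round involves only some of the clients, each of which takes $K$ local steps and compresses what it sends. Zhou et al.~\cite{zhou} proposed the compressor 3SFC, which encodes a gradient as a few synthetic inputs. Their two main theorems give convergence, after $R$ local steps in total, to a neighborhood set by the gradient error. The rates are $1/R$ for strongly convex losses and $1/R^{1/2}$ for non-convex losses. They improve to $1/R^2$ and $1/R^{2/3}$ when every client participates.

The difficulty in such theorems is a circular dependence. The distance a client travels depends on its local gradients, and those depend on the distance travelled. The standard remedy is a drift lemma, which resolves the circle by unrolling a recursion or solving a self-bounding inequality. Its output is then substituted into a separate progress inequality. In~\cite{zhou} the recursion costs a factor $2^K$.

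We leave the circle unresolved. Apart from a term measuring data heterogeneity, the client's displacement and the server's step are both controlled by one unknown quantity. The progress inequality contains the negative square of that quantity, up to the gradient error, and this square pays for both.

The contributions of this paper are the following.
\begin{enumerate}
\item We prove both theorems by this cancellation. There is no recursion over local steps and no virtual trajectory. The only imported results are basic facts on smooth and convex functions.
\item The bounds have explicit constants and no factor $2^K$. Expected smoothness is not assumed, and the gradient errors may be biased and arbitrarily correlated.
\item We show that the bounds in~\cite{zhou} cannot hold exactly as printed. Their initialization and sampling terms must count rounds rather than local steps. For fixed $K$, this correction changes only constants, one of which is in an exponent.
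\end{enumerate}

Section~\ref{sec:related} reviews earlier proofs, and Section~\ref{sec:problem} fixes the iteration. Section~\ref{sec:method} introduces the splitting. Section~\ref{sec:theory} states the results and compares them with~\cite{zhou}, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Related Work}
\label{sec:related}
Four lines of work bear on the proof.

\noindent\textbf{Drift estimates}:
The analysis of FedAvg by Karimireddy et al.~\cite{scaffold} pairs a one-round progress lemma with a drift lemma proved by recursion. The analysis of pFedMe~\cite{pfedme} allows inexact local gradients, and its bounds have the same four-term form as those of~\cite{zhou}. Khaled et al.~\cite{khaled} control the drift by a self-bounding inequality, measuring heterogeneity only at the optimum. Malinovsky et al.~\cite{nastya} obtain related bounds with client sampling and shuffled data. A recent non-convex analysis under a more general variance condition~\cite{abc} uses virtual trajectories and separate lemmas for drift and for dissimilarity along those trajectories.

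\noindent\textbf{Bregman cancellation}:
The closest precedent for our convex argument is the analysis of random reshuffling by Mishchenko, Khaled and Richt\'arik~\cite{rr}. They keep a Bregman divergence between an inner iterate and the optimum, and use it to absorb gradient and deviation terms. We borrow this idea. The variance formula for sampling without replacement, which we reprove, also appears there.

\noindent\textbf{Biased gradients}:
Ajalloeian and Stich~\cite{biased} analyze SGD with a biased oracle and obtain error floors like those below. Treating bias with the polarization identity is standard in this literature.

\noindent\textbf{Step sizes}:
Our constant-then-decreasing schedule, which avoids logarithms, follows Stich~\cite{stich}. The weighted summation is a variant of his argument and of Chung's lemma; see~\cite{chung}.

The rates themselves are therefore familiar. Several of these works also exploit unbiased noise to obtain variance reduction, which neither~\cite{zhou} nor this paper claims. What we add is one splitting that handles drift, sampling and compression error in both settings. In the non-convex case, we apply polarization to each client's direction after removing its offset, whereas it is usually applied to the averaged direction. We have not seen this step elsewhere.

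\section{Problem Formulation}
\label{sec:problem}
There are $N\ge2$ clients with losses $F_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1N\sum_iF_i$, where $F^*=\inf F>-\infty$, starting from a fixed $w^0$. In round $t=0,\dots,T-1$, the server draws a set $\mathcal S_t$ of $M$ clients, uniformly and independently of the past. The round is
\begin{equation}
y_{i,0}=w^t,\qquad y_{i,k+1}=y_{i,k}-\eta_tv_{i,k}\quad(0\le k<K),\qquad
w^{t+1}=\frac1M\sum_{i\in\mathcal S_t}y_{i,K}.
\label{eq:iteration}
\end{equation}
The learning rates $\eta_t>0$ are deterministic. The vector $\eta_tv_{i,k}$ is the compressed stochastic gradient step, including any error feedback. We write
\[
\gamma_t=K\eta_t,\qquad R=TK,\qquad \rho=\frac{N/M-1}{N-1}\in[0,1].
\]

Iteration~\eqref{eq:iteration} is the model analyzed in the proofs of~\cite{zhou}. As there, the compressor enters only through an assumed bound on its error, and compression of the server's broadcast is not modeled.

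\section{Methodology}
\label{sec:method}
\subsection{One Random Local Step}
Fix a round and abbreviate $w=w^t$, $w^+=w^{t+1}$ and $\gamma=\gamma_t$. After the round has been run, draw $(I,J)$ uniformly from $\mathcal S_t\times\{0,\dots,K-1\}$, and put $y=y_{I,J}$ and $v=v_{I,J}$. Given the history before the round, $I$ is uniform on all $N$ clients.

A bar over a random vector denotes its average over $(I,J)$ with the run held fixed. The symbol $\E$ averages over everything, and $\rms{X}=(\E\|X\|^2)^{1/2}$. By~\eqref{eq:iteration},
\begin{equation}
w^+-w=-\gamma\bar v,\qquad\text{so}\qquad
\E\langle x,w^+-w\rangle=-\gamma\,\E\langle x,v\rangle
\label{eq:mean}
\end{equation}
for every square-integrable function $x$ of $w$.

\subsection{Removing the Client Offset}
Choose an anchor $z$. It is the minimizer $w^*$ in the strongly convex case and the current model $w$ in the non-convex case. Define
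\begin{equation}
\zeta=\nabla F_I(z)-\nabla F(z),\qquad s=\rms{\zeta},\qquad q=\rms{v-\zeta}.
\label{eq:split}
\end{equation}
The offset $\zeta$ has mean zero given $w$, and its size $s$ is exactly what the heterogeneity assumptions control. The size $q$ of the remainder is the quantity that will cancel.

\section{Theoretical Analysis}
\label{sec:theory}
Table~\ref{tab:notation} collects the notation. Throughout, $\mathcal O(\cdot)$ hides only absolute constants.

\begin{table}[ht]
\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{cl}
\hline
$N$, $M$, $\rho$ & Clients, clients per round, sampling factor\\
$T$, $K$, $R$ & Rounds, local steps per round, $R=TK$\\
$\gamma_t$ & Step size of a whole round, $K\eta_t$\\
$\tilde\eta$ & Nominal value of $\gamma_t$, as in~\cite{zhou}\\
$\Delta^t$ & $\E\|w^t-w^*\|^2$\\
$\Delta^*$ & $F(w^0)-F^*$, assumed positive\\
\hline
\end{tabular}
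\end{table}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Direction Error]\label{as:error}
In every round, $\rms{v-\nabla F_I(y)}\le\varepsilon$.
\end{assumption}

\begin{assumption}[Strongly Convex Setting]\label{as:convex}
Every $F_i$ is convex, $F$ is $\mu$-strongly convex with minimizer $w^*$, and $\frac1N\sum_i\|\nabla F_i(w^*)\|^2\le\sigma_*^2$.
\end{assumption}

\begin{assumption}[Non-convex Setting]\label{as:dissimilar}
For all $x$, $\frac1N\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\delta^2+\lambda^2\|\nabla F(x)\|^2$.
\end{assumption}

Assumption~\ref{as:smooth} is used in the proofs of~\cite{zhou}, although it is not listed there. That paper bounds the compression error by $\kappa_S$ and the minibatch error by $\sigma_F$, in root mean square. This gives Assumption~\ref{as:error} with $\varepsilon=\kappa_S+\sigma_F$, so $\varepsilon^2\le2(\kappa_S^2+\sigma_F^2)$. It also writes $F$ for both local and global losses. We have restored the indices, and Remark~\ref{rem:average} covers the reading in which only the global loss is convex. Under Assumptions~\ref{as:smooth} and~\ref{as:error}, each update preserves square integrability, so all moments below are finite.

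Both theorems use the following lemma, which needs no restriction on the step size.

\begin{lemma}[Splitting]\label{lem:split}
For either anchor,
\[
\rms{y-w}\le\gamma(q+s),\qquad \rms{w^+-w}\le\gamma(q+\sqrt\rho\,s).
\]
\end{lemma}

\begin{theorem}[Strongly Convex Case]\label{thm:convex}
Let Assumptions~\ref{as:smooth}, \ref{as:error} and~\ref{as:convex} hold. Let $\gamma_0,\dots,\gamma_T\in(0,\frac1{4L}]$ satisfy $1/\gamma_{t+1}\le1/\gamma_t+\mu/8$; constant steps are allowed. Put
\[
\Gamma=\sum_{t<T}\gamma_t,\qquad
A_t=\prod_{j<t}\Big(1-\frac{\mu\gamma_j}2\Big)^{-1},\qquad
\hat w=\sum_{t<T}\frac{A_{t+1}-A_t}{A_T-1}\,w^t .
\]
Then
\begin{equation}
\E F(\hat w)-F^*\le\frac{\mu\Delta^0e^{-\mu\Gamma/2}+2c(\gamma_T)}{1-e^{-\mu\Gamma/2}},
\qquad\text{where}\quad c(\gamma)=\frac{10\varepsilon^2}\mu+6\sigma_*^2(\rho\gamma+L\gamma^2).
\label{eq:convex}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:convex}
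Let $\tilde\eta\le\frac1{6L}$ and $\tilde\eta T\ge\frac2\mu$. With $\frac1{\gamma_t}=\frac2{3\tilde\eta}+\frac\mu8\max\{0,t-\frac{2T}3\}$,
\begin{equation}
\E F(\hat w)-F^*=\mathcal O\Big(\mu\Delta^0e^{-\tilde\eta\mu T/2}+\frac{\varepsilon^2}\mu
+\frac{\rho\sigma_*^2}{\mu T}+\frac{L\sigma_*^2}{\mu^2T^2}\Big).
\label{eq:rate1}
\end{equation}
Under the weaker condition $\tilde\eta R\ge\frac2\mu$, the same bound holds with an extra factor $K$.
\end{corollary}

\begin{remark}\label{rem:average}
If $F$ is $\mu$-strongly convex but the $F_i$ need not be convex, Theorem~\ref{thm:convex} and Corollary~\ref{cor:convex} hold with $L$ replaced by $4L^2/\mu$ in the step conditions and the bounds.
\end{remark}

\begin{theorem}[Non-convex Case]\label{thm:nonconvex}
Let Assumptions~\ref{as:smooth}, \ref{as:error} and~\ref{as:dissimilar} hold, and let $\gamma_t=\gamma\le\frac1{6L(1+\lambda^2)}$. For $t^*$ uniform on $\{0,\dots,T-1\}$ and independent of the run,
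\begin{equation}
\E\|\nabla F(w^{t^*})\|^2\le\frac{4\Delta^*}{\gamma T}+6\varepsilon^2+(4\rho L\gamma+6L^2\gamma^2)\delta^2 .
\label{eq:nonconvex}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:nonconvex}
For every positive $\tilde\eta\le\frac1{6L(1+\lambda^2)}$, there is a constant step $\gamma\le\tilde\eta$ for which
\begin{equation}
\E\|\nabla F(w^{t^*})\|^2=\mathcal O\Big(\frac{\Delta^*}{\tilde\eta T}+\varepsilon^2
+\sqrt{\frac{\rho L\Delta^*\delta^2}T}+\Big(\frac{L\Delta^*\delta}T\Big)^{2/3}\Big).
\label{eq:rate2}
\end{equation}
\end{corollary}

\noindent\textbf{Discussion:}
Full participation means $\rho=0$, so \eqref{eq:rate1} and~\eqref{eq:rate2} contain all four rates announced in~\cite{zhou}. Our ranges for $\tilde\eta$ include the ranges used there. In our notation and up to absolute constants, the bounds printed in \cite[Theorems V.3 and V.4]{zhou} are
\begin{gather}
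\mu\Delta^0e^{-\tilde\eta\mu R/2}+\frac{\varepsilon^2}\mu+\frac{\rho\sigma_*^2}{\mu R}
+\frac{2^KL(\sigma_*^2+\varepsilon^2)}{K^2\mu^2R^2},\label{eq:old1}\\
\frac{\Delta^*}{\tilde\eta R}+\varepsilon^2+\sqrt{\frac{\rho L\Delta^*\delta^2}{KR}}
+\frac{2^{K/3}(L\Delta^*)^{2/3}(K\delta^2+\varepsilon^2)^{1/3}}{KR^{2/3}}.\label{eq:old2}
\end{gather}
Here we have moved $\Delta^0$ out of the exponent, in agreement with the derivation in that paper's appendix.

The second terms agree with ours. The fourth terms are at least $2^K/K^4$ and $(2^K/K^4)^{1/3}$ times ours. Since $2^K/K^4\ge4/81$, our fourth terms are never worse in order, and they are exponentially better for large $K$.

The first and third terms have $R$ or $KR$ where we have $T$. For fixed $K$ this affects only constant factors and the constant in the exponential. We do not prove these terms as printed, because they are false.

\begin{proposition}[Necessity of the Corrections]\label{prop:limits}
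The following hold even with exact gradients. In (a) and (b), the output in the strongly convex case may be any deterministic convex combination of $w^0,\dots,w^T$.
\begin{enumerate}
\item[(a)] With steps $\gamma_t\le2\tilde\eta$, neither \eqref{eq:old1} nor \eqref{eq:old2} is a valid bound up to an absolute constant, even when only its first term is nonzero.
\item[(b)] With any deterministic steps, neither is valid even when its third term dominates.
\item[(c)] Bound~\eqref{eq:convex} fails, for any absolute constants, if convexity of the $F_i$ is replaced by the expected smoothness condition of~\cite{zhou}, namely $\frac1N\sum_i\|\nabla F_i(x)-\nabla F_i(w^*)\|^2\le2L(F(x)-F^*)$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Insight:}
If the directions are averaged before polarization, the resulting negative square involves only their mean. That square cannot pay for the drift, since clients can travel far in opposite directions. Removing the offsets first changes no expected inner product with $\nabla F(w)$, and it produces $-q^2$, which accounts for every client and every local step.

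\section{Conclusion}
\label{sec:conclusion}
Both convergence theorems for 3SFC, with their dependence on $K$ corrected, follow from splitting off the client offset and cancelling the remainder. The proof applies to any compressor that satisfies Assumption~\ref{as:error}. Deriving that assumption from the way 3SFC synthesizes its features remains a separate problem.

\appendices

\section*{Proof of Lemma~\ref{lem:split}}
\begin{proof}
By Cauchy--Schwarz, $\|y_{i,k}-w\|^2=\eta_t^2\|\sum_{j<k}v_{i,j}\|^2\le\frac{\gamma^2}K\sum_{j<K}\|v_{i,j}\|^2$. Hence $\rms{y-w}\le\gamma\rms{v}\le\gamma(q+s)$.

By \eqref{eq:mean} and Jensen's inequality,
\[
\rms{w^+-w}\le\gamma\big(\rms{\overline{v-\zeta}}+\rms{\bar\zeta}\big)\le\gamma\big(q+\rms{\bar\zeta}\big).
\]
The $N$ client offsets sum to zero, so the offsets of two distinct sampled clients have expected inner product $-s^2/(N-1)$. Therefore $\rms{\bar\zeta}^2=\frac{s^2}M\big(1-\frac{M-1}{N-1}\big)=\rho s^2$.
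\end{proof}

\section*{Proof of Theorem~\ref{thm:convex}}
We use the textbook inequalities \cite[Lemma 1.2.3 and Theorem 2.1.5]{nesterov}
\begin{equation}
\frac1{2L}\|\nabla\phi(a)-\nabla\phi(b)\|^2\le\phi(a)-\phi(b)-\langle\nabla\phi(b),a-b\rangle\le\frac L2\|a-b\|^2 .
\label{eq:textbook}
\end{equation}
The upper bound holds whenever $\nabla\phi$ is $L$-Lipschitz on $\mathbb R^d$. The lower bound holds if $\phi$ is also convex.

\begin{proof}
\emph{One round.} Take $z=w^*$, so that $\zeta=\nabla F_I(w^*)$ and $s\le\sigma_*$. Put $f_t=\E F(w)-F^*$ and $p=\rms{\nabla F_I(y)-\zeta}$, so that $q\le p+\varepsilon$. Apply \eqref{eq:textbook} to $F_I$ with $b=y$, using the upper bound at $a=w$ and the lower bound at $a=w^*$. Subtracting and taking expectations gives
\begin{equation}
2\,\E\langle\nabla F_I(y),w-w^*\rangle\ge2f_t+\frac{p^2}L-L\rms{y-w}^2 .
\label{eq:threepoint}
\end{equation}
Expand $\|w^+-w^*\|^2$, and use \eqref{eq:mean}, \eqref{eq:threepoint}, Assumption~\ref{as:error} and Lemma~\ref{lem:split}:
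\begin{align*}
\frac{\Delta^{t+1}-\Delta^t}\gamma
&\le-2f_t+2\varepsilon\sqrt{\Delta^t}-\frac{p^2}L
+L\gamma^2(p+\varepsilon+\sigma_*)^2+\gamma(p+\varepsilon+\sqrt\rho\,\sigma_*)^2\\
&\le-2f_t+2\varepsilon\sqrt{\Delta^t}+\frac{\varepsilon^2}L+3\sigma_*^2(\rho\gamma+L\gamma^2)\\
&\le-\frac\mu2\Delta^t-\frac12\big(f_t-c(\gamma)\big).
\end{align*}
In the second line $p$ cancels, because $(a_1+a_2+a_3)^2\le3\sum_j a_j^2$ and $3(L\gamma^2+\gamma)\le1/L$. The third line uses $2\varepsilon\sqrt{\Delta^t}\le\frac\mu4\Delta^t+\frac{4\varepsilon^2}\mu$, together with $f_t\ge\frac\mu2\Delta^t$ and $\mu\le L$.

\emph{Summation.} Let $\theta_t=\mu\gamma_t/2$ and $\Phi_t=\mu\Delta^t-2c(\gamma_t)$. The step condition gives $\gamma_{t+1}\ge(1-\theta_t/4)\gamma_t$. Since $c$ is a quadratic with nonnegative coefficients, $c(\gamma_{t+1})\ge(1-\theta_t/2)c(\gamma_t)$. Multiplying the one-round bound by $\mu\gamma_t$ therefore yields
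\[
\theta_tf_t\le(1-\theta_t)\mu\Delta^t-\mu\Delta^{t+1}+\theta_tc(\gamma_t)\le(1-\theta_t)\Phi_t-\Phi_{t+1}.
\]
Multiply by $A_{t+1}=A_t/(1-\theta_t)$ and sum over $t$:
\[
\sum_{t<T}(A_{t+1}-A_t)f_t\le\Phi_0-A_T\Phi_T\le\mu\Delta^0+2A_Tc(\gamma_T).
\]
Divide by $A_T-1$. Convexity of $F$ and $A_T\ge e^{\mu\Gamma/2}$ give \eqref{eq:convex}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
The schedule satisfies the conditions of Theorem~\ref{thm:convex}. At least $2T/3$ rounds use the step $3\tilde\eta/2$, so $\Gamma\ge\tilde\eta T$. Also $\gamma_T\le24/(\mu T)$. The denominator in \eqref{eq:convex} is at least $1-e^{-1}$ if $\tilde\eta T\ge2/\mu$, and at least $1-e^{-1/K}\ge1/(K+1)$ if $\tilde\eta R\ge2/\mu$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:nonconvex}}
\begin{proof}
Take $z=w$ and put $n_t=\rms{\nabla F(w)}$, so that $s^2\le\delta^2+\lambda^2n_t^2$. Since $\zeta$ has mean zero given $w$, polarization gives
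\[
2\,\E\langle\nabla F(w),v\rangle=2\,\E\langle\nabla F(w),v-\zeta\rangle=n_t^2+q^2-\rms{v-\nabla F_I(w)}^2 .
\]
The last norm is at most $\varepsilon+L\rms{y-w}$. The upper bound in \eqref{eq:textbook}, with \eqref{eq:mean} and Lemma~\ref{lem:split}, now gives
\begin{align*}
\frac2\gamma\,\E\big[F(w^+)-F(w)\big]
&\le-n_t^2-q^2+(\varepsilon+L\gamma q+L\gamma s)^2+L\gamma(q+\sqrt\rho\,s)^2\\
&\le-n_t^2+3\varepsilon^2+(2\rho L\gamma+3L^2\gamma^2)s^2\\
&\le-\tfrac12n_t^2+3\varepsilon^2+(2\rho L\gamma+3L^2\gamma^2)\delta^2 .
\end{align*}
The last two lines both use $2L\gamma+3L^2\gamma^2\le3L\gamma\le\frac1{2(1+\lambda^2)}$, first to cancel $q$ and then to absorb $\lambda^2n_t^2$. Averaging over $t$ and using $F(w^T)\ge F^*$ gives \eqref{eq:nonconvex}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonconvex}]
Take
\[
\gamma=\min\Big\{\tilde\eta,\ \Big(\frac{\Delta^*}{\rho L\delta^2T}\Big)^{1/2},\ \Big(\frac{\Delta^*}{L^2\delta^2T}\Big)^{1/3}\Big\},
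\]
omitting any entry with a zero denominator. The right side of \eqref{eq:nonconvex} is then at most $14\Delta^*/(\gamma T)+6\varepsilon^2$. Bound $1/\gamma$ by the sum of the reciprocals of the entries.
\end{proof}

This completes the convergence proofs. The remaining arguments concern only the comparison with~\cite{zhou}.

\section*{Proof of Remark~\ref{rem:average}}
\begin{proof}
Let $D=\rms{y-w}$ and $L'=4L^2/\mu$. Smoothness gives $p^2\le2L^2(\Delta^t+D^2)$, that is, $p^2/L'\le\frac\mu2(\Delta^t+D^2)$. Strong convexity of $F$ and smoothness of $F_I$ give
\[
2\,\E\langle\nabla F_I(y),w-w^*\rangle\ge2f_t+\mu\Delta^t-2LD\sqrt{\Delta^t}
\ge2f_t+\frac\mu2\Delta^t-\frac{L'}2D^2\ge2f_t+\frac{p^2}{L'}-L'D^2 .
\]
This is \eqref{eq:threepoint} with $L'$ in place of $L$. Convexity of the $F_i$ was used nowhere else.
\end{proof}

\section*{Proof of Proposition~\ref{prop:limits}}
\begin{proof}
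(a) Take $F_i(x)=hx^2/2$ with $0<h\le L=1$, and $w^0=1$. Only the first terms of \eqref{eq:old1} and \eqref{eq:old2} are nonzero. Fix any admissible $\tilde\eta\le1/6$. Each round multiplies the model by $(1-h\eta_t)^K\ge1-2h\tilde\eta\ge e^{-4h\tilde\eta}$, so $w^t\ge e^{-4h\tilde\eta T}$ for all $t\le T$.

For $h=\mu=1$, every output has loss at least $\frac12e^{-8\tilde\eta T}$. When $K>16$, this is not $\mathcal O(e^{-\tilde\eta KT/2})$ as $T\to\infty$. For $T\ge1/\tilde\eta$ and $h=1/(\tilde\eta T)$, every iterate has $|F'(w^t)|^2\ge e^{-8}h^2=2e^{-8}K\Delta^*/(\tilde\eta R)$. Now let $K\to\infty$.

(b) Take $N=2$, $M=1$, $F_\pm(x)=(x\mp1)^2/2$ and $w^0=T^{-1/2}$. Then $L=\mu=\rho=\sigma_*=\delta=1$, $\lambda=0$ and $\Delta^0=2\Delta^*=1/T$. A round has the form $w^{t+1}=(1-\alpha_t)w^t+\alpha_t\xi_t$, with deterministic $\alpha_t$ and independent uniform signs $\xi_t$. Every iterate, and every deterministic convex combination of iterates, is therefore $x=aw^0+\sum_{t<T}b_t\xi_t$ with $a+\sum_tb_t=1$. By Cauchy--Schwarz,
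\[
1\le2T\Big(\frac{a^2}T+\sum_{t<T}b_t^2\Big)=2T\,\E x^2 .
\]
Since $F(x)-F^*=x^2/2$ and $F'(x)=x$, both error measures are at least $1/(4T)$. For fixed $K$ and $\tilde\eta$, both \eqref{eq:old1} and \eqref{eq:old2} are at most $1/(KT)+o(1/T)$, with the third term dominant. Let $T\to\infty$ and then $K\to\infty$.

(c) Take $N=M=K=2$, $\eta_t=\eta=1/48$ and $0<\mu\le1$. Put $\beta_0=1/(\mu(2-\eta\mu))$ and $\beta_1=(1-\eta\mu)\beta_0$, so that $\mu(\beta_0+\beta_1)=1$. On $\mathbb R^2$, let
\[
F_\pm(x)=\frac{x_1^2+\mu x_2^2}2\pm\Big(\frac{\pi x_1}{2\eta}+\psi(x)\Big),\qquad
\psi(x)=\sin^3(x_1)\sin(x_2-\beta_1).
\]
Then $F$ is $\mu$-strongly convex, $w^*=0$ and $\sigma_*=\pi/\gamma$, where $\gamma=1/24$. We have $\|\nabla^2\psi\|\le5$ and $\|\nabla\psi(x)\|^2\le4x_1^2$. Hence Assumption~\ref{as:smooth} and expected smoothness both hold with $L=6$.

Start at $w^0=(0,\beta_0)$. The first local step takes the clients to $(\mp\pi/2,\beta_1)$. There $\partial_2F_\pm=\mu\beta_1-1=-\mu\beta_0$, and the two values of $\partial_1F_\pm$ are opposite. After the second step, the average is again $(0,\beta_0)$. The server model never moves, and its gap is $\mu\beta_0^2/2\ge1/(8\mu)$. As $T\to\infty$, the right side of \eqref{eq:convex} tends to $12L\gamma^2\sigma_*^2=72\pi^2$, which does not depend on $\mu$. Let $\mu\to0$.
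\end{proof}

\end{document}
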